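\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{ass}{Assumption}
\newdefinition{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}{{\textstyle\sum'}}

\begin{document}
\begin{frontmatter}
\title{One-Point Residual Feedback and the Minimax Regret of Distributed Online Convex Optimization on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how much communication is worth in distributed online convex optimization when each agent pays its own objective at its own decision and observes one function value per round. First, a residual feedback algorithm is given with regret $\widetilde{\mathcal O}(\sum_i\sqrt{\tau_iT})$, where $\tau_i$ is an explicit function of the dimension $d$, the horizon $T$ and the sizes of the graph balls around agent $i$. The objectives may be nonsmooth and unrelated across agents. They may change by $\mathcal O(1/d)$ in even rounds and arbitrarily in odd rounds, which includes two-point feedback. Then a lower bound is proved that matches, up to logarithmic factors, for every graph, dimension and horizon. On a long ring the optimal regret per agent grows as $d^{1/4}\sqrt T$ for $\sqrt d\le T\le d^{3/2}$, stays at order $d$ until $T=d^2$, and then grows as $\sqrt T$. After $d^2$ rounds, all connected graphs of the same size are equally good.
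\end{abstract}
\end{frontmatter}

\section{Introduction}
In zeroth-order online optimization, the objective changes over time and only its values can be observed. One value per round gives a gradient estimate of large variance \cite{FKM}. Two values of the same Lipschitz convex objective give the optimal regret $\Theta(\sqrt{dT})$ in dimension $d$ \cite{Duchi,Shamir}. One-point residual feedback (ORF) \cite{ZhangA,ZhangB} subtracts values observed in consecutive rounds, and so imitates two-point feedback when the objective changes slowly.

Wang, Mo, Zuo and Zheng \cite{Wang} combined ORF with averaging over a network of $N$ agents. For Lipschitz convex objectives they give the bound $\mathcal O(\max\{T^{2/3},\Theta_T^2\})$, where $\Theta_T$ is the accumulated variation. Their regret charges each agent its \emph{own} objective at its \emph{own} decision, so it can be made sublinear with no communication at all. In their bound, the network appears only as a cost. This raises the question studied here: by how much can a given network reduce this regret?

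The closest work is that of Patel, Wang, Saha and Srebro \cite{Patel}, who consider this regret under periodic synchronization of all machines. They show that collaboration is useless with exact gradients and helps with function values in high dimension. For $K$-armed bandits with a common loss, Cesa-Bianchi, Gentile, Mansour and Minora \cite{CGMM} balance the number of samples in a neighborhood against the delay in collecting them. They obtain $\widetilde{\mathcal O}(K^{1/4}\sqrt T)$ per agent on large connected graphs and ask whether their trade-off is optimal; see also \cite{BarOn}. A different line of work charges every agent the global objective, and there a factor depending on the spectral gap is unavoidable \cite{Wan,Qiu}. We know of no earlier matching bounds for the regret of \cite{Wang} on a general graph. Our results are the following.

\textbf{1.} Relative to \cite{Wang}, whose bound is sublinear only if $\Theta_T=o(\sqrt T)$, we obtain $\widetilde{\mathcal O}(\sqrt T)$ regret without smoothness, and $\Theta_T$ may grow linearly. Our algorithm uses more freedom than theirs: it relays data, and its queries need not be near its decisions.

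\textbf{2.} Relative to \cite{Patel}, we allow any communication graph and determine the minimax regret at every horizon, up to logarithmic factors. It is governed by the growth of graph balls.

\textbf{3.} The trade-off of \cite{CGMM} suggests the rate $d^{1/4}\sqrt T$ on a ring. We prove that this rate is optimal for $\sqrt d\le T\le d^{3/2}$ and is beaten afterwards. For $T\ge d^2$, any connected network of at least $d$ agents removes the factor $\sqrt d$ entirely.

Several ingredients are borrowed. Second-order updates with Gaussian exploration, and restarts paid for by negative regret, come from \cite{BLE,LG,Fokkema,Bakhtiari}. In particular, Lemma \ref{l:cone} is a variant of the regret-switching inequality of \cite{Bakhtiari}. We also use interleaving \cite{WO}, dyadic restarts \cite{Daniely} and, in the lower bound, a version of the wall function of \cite{BJLLS}. The main new tools are a filter that cancels the cost of delay using only data that have had time to arrive (Lemma \ref{l:kernel}), and an inequality that charges the noise of this filter to observable curvature (Lemma \ref{l:copy}).

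Section 2 states the model and the basic lemmas. Section 3 gives the algorithm and its regret bound. Section 4 proves the lower bound and evaluates the rate on several graphs. Section 5 concludes.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, $\mathbb B^d$ the unit ball and $\Pi_\X$ the projection onto $\X$. We put $\ell=\lceil C_0\log(dNT)\rceil$ for a sufficiently large absolute constant $C_0$. The letter $C$ denotes absolute constants independent of $C_0$, and $\widetilde{\mathcal O},\widetilde\Theta$ hide powers of $\ell$. A quantity is \emph{negligible} if it is at most $(dNT\ell)^Ce^{-\ell/C}$. The choice of $C_0$ makes it smaller than any prescribed negative power of $dNT\ell$.

\section{Problem Formulation and Preliminaries}
\subsection{Problem Formulation}
The agents are the vertices of a known undirected graph, which need not be connected. Let $V_i(r)$ be the number of agents within distance $r$ of $i$, including $i$. The horizon $T$ is even and known, and the objectives $f_t^i:\R^d\to\R$ are fixed in advance.

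In round $t$, agent $i$ chooses a decision $x_t^i\in\X$ and observes $f_t^i$ at one query point in $\R^d$. After each round, neighbors exchange messages of any length. Thus a value observed by $j$ in round $t'$ is available to $i$ in round $t$ exactly when $t-t'\ge\max\{1,\dist(i,j)\}$. As in \cite{Wang}, decisions are charged and queries are not:
\begin{equation}
R^T=\E\sum_{t=1}^T\sum_{i=1}^Nf_t^i(x_t^i)-\min_{x\in\X}\sum_{t=1}^T\sum_{i=1}^Nf_t^i(x).
\end{equation}

\begin{ass}
The set $\X$ is closed and convex, and $r_l\mathbb B^d\subseteq\X\subseteq r_u\mathbb B^d$ with $r_l>0$.
\end{ass}
\begin{ass}
Each $f_t^i$ is convex and $L_0$-Lipschitz, and $\sup_x|f_t^i(x)-f_{t-1}^i(x)|\le\theta$ for every even $t$. The numbers $L_0$ and $\theta$ are known.
\end{ass}

Rounds $2s-1$ and $2s$ form \emph{period} $s$. Changes between periods are unrestricted. Assumption 2 therefore covers both slowly varying objectives and, with $\theta=0$, two-point feedback for arbitrary objectives.

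\begin{rem}
If $|f_t^i(0)|\le L_0r_u$, replace $f_t^i(x)$ by $\max\{f_t^i(x),4L_0\|x\|-6L_0r_u\}$. This changes nothing on $\X$ and gives a known function outside $3r_u\mathbb B^d$. The queries and the variation bound are then needed only on that ball.
\end{rem}

\begin{definition}
The \emph{effective dimension} $\tau_i$ of agent $i$ is the least positive integer $\tau$ such that
\begin{equation}\label{e:tau}
\tau\,V_i(r)\ge\min\{d,\;d^2r/T\}\qquad\text{for all integers }r\text{ with }\tau<r\le T.
\end{equation}
\end{definition}
We always have $\tau_i\le\min\{d,T\}$, with equality for an isolated agent.

\subsection{Preliminaries}
Put $\delta=1/d$. Let $\phi_1,\phi_2$ be convex and $4$-Lipschitz on $\R^d$ with $|\phi_1-\phi_2|\le\delta$, and let $\phi=(\phi_1+\phi_2)/2$. With $u,u'$ independent standard Gaussian vectors, define
$$g(w)=\E\nabla\phi(w+\delta u),\qquad M(w)=\E\big[u\,\nabla\phi(w+\delta u)^\top\big].$$
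Let $\chi$ be an independent Bernoulli variable of mean $p\ge1/\ell$. The residual $\Delta=\phi_2(w+\delta u)-\phi_1(w+\delta u')$ gives the ORF estimators
\begin{equation}\label{e:orf}
\widetilde g=\frac{\chi\Delta}{2p\delta}(u-u'),\qquad
\widetilde M=\frac{\chi\Delta}{2p\delta}\big(uu^\top-u'u'^\top\big).
\end{equation}

\begin{lem}\label{l:orf}
We have $\E\widetilde g=g(w)$, $\E\widetilde M=M(w)$, $\|g(w)\|\le4$ and $0\preceq M(w)\preceq4I$. Both $\E\|\widetilde g\|^2$ and $\|\E\widetilde M^2\|$ are at most $Cd\ell$. The events $|\Delta|>\delta\sqrt\ell$ and $\|\widetilde M\|>d\ell^3$ have negligible probability.
\end{lem}
\begin{proof}
By independence, the two means are $\delta^{-1}\E[\phi(w+\delta u)u]$ and $\delta^{-1}\E[\phi(w+\delta u)(uu^\top-I)]$. Gaussian integration by parts identifies them with $g(w)$ and $M(w)$. It also shows that $M(w)/\delta$ is the Hessian of the convex function $w\mapsto\E\phi(w+\delta u)$. The norm bounds follow from $\|\nabla\phi\|\le4$.

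Next, $|\Delta|\le\delta+|\phi(w+\delta u)-\phi(w+\delta u')|$, so Gaussian concentration gives $\Pr(|\Delta|/\delta>1+x)\le2e^{-x^2/64}$. The remaining claims follow from the Cauchy--Schwarz inequality, the bounds $\E\|u\|^4\le Cd^2$ and $\E[\|u\|^4\langle e,u\rangle^4]\le Cd^2$ for unit $e$, and $\Pr(\|u\|^2>d\ell)\le2de^{-\ell/2}$.
\end{proof}

The next lemma shows that curvature improves the usual linearization.

\begin{lem}\label{l:cone}
For all $v,w\in\R^d$, with $g=g(w)$ and $M=M(w)$,
$$\phi(w)-\phi(v)\le\langle g,w-v\rangle+2\delta\tr M-\ell^{-1/2}\|M(v-w)\|+8e^{-\ell/2}\|v-w\|.$$
\end{lem}
\begin{proof}
Put $X=w+\delta u$ and $\Lambda(x)=\phi(x)-\phi(X)-\langle\nabla\phi(X),x-X\rangle\ge0$. By Jensen's inequality, $\E\Lambda(w)\le\delta\tr M$. Also
$$\Lambda(v)-\Lambda(w)=\phi(v)-\phi(w)-\langle\nabla\phi(X),v-w\rangle,$$
which has absolute value at most $8\|v-w\|$. For a unit vector $e$, splitting according to whether $|\langle e,u\rangle|\le\sqrt\ell$ gives
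\begin{align*}
\langle e,M(v-w)\rangle&=\E\big[\langle e,u\rangle(\Lambda(w)-\Lambda(v))\big]\\
&\le\sqrt\ell\,\E[\Lambda(v)+\Lambda(w)]+8e^{-\ell/2}\|v-w\|.
\end{align*}
Finally, $\E[\Lambda(v)+\Lambda(w)]\le\phi(v)-\phi(w)-\langle g,v-w\rangle+2\delta\tr M$.
\end{proof}

An iterate $w$ will contain estimation noise $z$, on which the rest of the iterate may depend in any way. The following lemma bounds the cost of that noise.

\begin{lem}\label{l:copy}
Let $y,z$ be integrable random vectors with $\E z=0$, and put $w=y+z$. Suppose that $\E\Phi(2z)\le\E\Phi(\delta u)+\varepsilon_0$ for all convex $4$-Lipschitz $\Phi$. Then $g=g(w)$ satisfies
$$\E\langle g,z\rangle\le\delta\,\E\tr M(w)+\E\langle g-\E g,\,y-\E y\rangle+\varepsilon_0.$$
\end{lem}
\begin{proof}
Let $w'$ have the law of $w$, with $w'$, $(y,z)$ and $u$ independent. For $X=w+\delta u$, convexity gives
$$\phi(w'+2z)\ge\phi(X)+\langle\nabla\phi(X),\,w'+2z-w-\delta u\rangle.$$
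The left side has mean at most $\E\phi(w'+\delta u)+\varepsilon_0=\E\phi(X)+\varepsilon_0$. Hence
$$\langle\E g,\E w\rangle+2\E\langle g,z\rangle-\E\langle g,w\rangle\le\delta\,\E\tr M(w)+\varepsilon_0.$$
Now substitute $w=y+z$ and $\E w=\E y$.
\end{proof}

Its hypothesis will be checked by a comparison with Gaussian noise. Below, $\E_{a-1}$ is the conditional expectation given the steps before $a$.

\begin{lem}\label{l:order}
Let $(\beta_a,u_a)$ be a finite adapted sequence, where $|\beta_a|\le1$ and $u_a$ is standard Gaussian given the past. Put $\xi_a=\beta_au_a-\E_{a-1}[\beta_au_a]$. For deterministic reals $k_a$, any $\sigma\ge4(\sum k_a^2)^{1/2}$ and any convex Lipschitz $\Phi$, we have $\E\Phi(\sum k_a\xi_a)\le\E\Phi(\sigma u)$.
\end{lem}
\begin{proof}
We first show $\E\Phi(\xi)\le\E\Phi(4u)$ for one term. Both vectors are centered, so after subtracting an affine function we may assume $\Phi\ge0=\Phi(0)$. Then $\Phi(\pm2\beta u)\le\Phi(2u)+\Phi(-2u)$, whence $\E\Phi(\pm2\beta u)\le2\E\Phi(2u)\le\E\Phi(4u)$. By convexity and Jensen's inequality,
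$$\E\Phi(\xi)\le\tfrac12\E\Phi(2\beta u)+\tfrac12\E\Phi(-2\beta u)\le\E\Phi(4u).$$
Apply this conditionally to replace the $\xi_a$ by independent Gaussian vectors, from the last to the first. To finish, note that $\E\Phi(\sigma u)$ is nondecreasing in $\sigma\ge0$.
\end{proof}

We also need the matrix Freedman inequality.

\begin{lem}[see \cite{Tropp}]\label{l:freedman}
Let $X_a$ be martingale differences that are symmetric matrices of order at most $d+1$. Suppose that $\|X_a\|\le\rho$ and $\sum_a\|\E_{a-1}X_a^2\|\le\sigma^2$ almost surely. With probability at least $1-2(d+1)e^{-\ell}$, every partial sum has norm at most $C(\sigma\sqrt\ell+\rho\ell)$.
\end{lem}

\section{Distributed ORF Algorithm with Near-Optimal Regret}
By scaling, assume $r_u=1$ and $L_0+d\theta=1$. Add the known function $\dist(\cdot,\X)$ to every objective. This changes neither the regret nor $\theta$. The objectives are now $2$-Lipschitz and satisfy $f_t^i(\Pi_\X x)\le f_t^i(x)$. Decisions will be held fixed during each period, so it suffices to bound the regret for $F_s^i=(f_{2s-1}^i+f_{2s}^i)/2$.

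The agents will form clusters, each of which shares a slowly updated state. Between updates, an agent corrects this state with recent estimates, averaging older estimates over larger neighborhoods.

\subsection{Clusters and Communication Weights}
Put $b=\min\{d,T/d\}\le\sqrt T$ and $c(r)=d\min\{1,r/b\}$. Then
\begin{equation}\label{e:growth}
\tau_iV_i(r)\ge c(r)\qquad(\tau_i<r\le T).
\end{equation}
For $T\le d^2$ this is \eqref{e:tau}. For $T>d^2$ we have $c(r)=\min\{d,r\}$. Either $V_i(r)>r$, or the ball is a whole component and $V_i(r)=V_i(T)\ge d/\tau_i$.

For each $\tau\in\{1,2,4,\dots\}$, the group $U=\{i:\tau/2<\tau_i\le\tau\}$ is treated separately, although all agents relay messages. Fix a nonempty group. Let $D_j=16\ell\tau2^j$, let $m\ge0$ be least with $D_m\ge b$, and put $B=D_m$. Then
$$m+5\le\ell,\qquad\tau\le B\le C\ell\sqrt{\tau T}.$$
If $B>T$, the group plays $0$ and has regret at most $|U|T\le C\ell|U|\sqrt{\tau T}$. Assume from now on that $B\le T$.

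Let $Y_{-1}=U$. For $0\le j\le m$, let $Y_j$ be a maximal subset of $Y_{j-1}$ with pairwise graph distances greater than $D_j/4$. Attach each point of $Y_{j-1}$ to a nearest point of $Y_j$. The agents with a common ancestor in $Y_j$ form a \emph{cell} of level $j$. Each lies within $\sum_{k\le j}D_k/4\le D_j/2$ of that ancestor, so any two lie within $D_j$ of each other. Give the singletons of level $-1$ weight $1$, and give a cell $A$ of level $j$ the weight
$$n_j(A)=\frac{c(D_j)}{\tau}+\sum_{A'\subseteq A\text{ of level }j-1}n_{j-1}(A').$$
Cells of level $m$ are called \emph{clusters}.

\begin{lem}\label{l:charge}
$\sqrt\tau\sum_{A}n_m(A)\le C\ell^2\sum_{k=1}^N\sqrt{\tau_k}$, where $A$ ranges over the clusters of $U$.
\end{lem}
\begin{proof}
The total weight is $|U|+\sum_{j=0}^m|Y_j|c(D_j)/\tau$, and $\sqrt\tau|U|\le\sum_k\sqrt{2\tau_k}$. Fix $j$ and put $r=D_j/(8\ell)\in(\tau,T]$. Start at a point of $Y_j$. While some agent within distance $r$ has less than half the effective dimension of the current agent, move to it. This stops after at most $\log_2d$ moves, at an agent $i$ with $\tau_i\le\tau$. By \eqref{e:growth},
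$$\sum_{k:\dist(i,k)\le r}\sqrt{\tau_k}\ge V_i(r)\sqrt{\tau_i/2}\ge\frac{c(r)}{\sqrt{2\tau}}\ge\frac{c(D_j)}{8\ell\sqrt{2\tau}}.$$
This ball lies within $\ell r=D_j/8$ of the starting point. Different starting points therefore give disjoint balls, so $|Y_j|c(D_j)/\sqrt\tau\le C\ell\sum_k\sqrt{\tau_k}$. Sum over $j$.
\end{proof}

Fix a cluster $A$ and put $n=n_m(A)$, so that $n\ge\max\{|A|,d/\tau\}$. Split time into \emph{blocks} of $B$ periods, the last possibly shorter. Within a block, $a=(i,s)$ ranges over pairs of an agent in $A$ and a period, ordered first by period. We write
$$\av=\frac1n\sum_a,\qquad\text{so that }\av1\le B.$$
For $i,i'\in A$, let $P_j(i,i')=1/n_j(A')$ if both lie in the same cell $A'$ of level $j$, and let $P_j(i,i')=0$ otherwise. For $r\ge0$ define
$$\Psi_j(r)=\max\Big\{0,\ \max_{0\le k\le j}\Big(m+5-k-\frac r{D_k}\Big)\Big\},\qquad\psi_j=\Psi_j-\Psi_{j-1},$$
with $\Psi_{-1}=0$. The communication weights are
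\begin{equation}\label{e:kernel}
K_{(i,s),(i',s')}=\mathbf 1\{s-s'>D_0\}\sum_{j=0}^m\psi_j(s-s')P_j(i,i').
\end{equation}

\begin{lem}\label{l:kernel}
(a) The entry \eqref{e:kernel} vanishes unless $s-s'>\dist(i,i')$.

\noindent(b) Every row satisfies $\sum_{a'}|K_{aa'}|\le\ell B$ and $\sum_{a'}K_{aa'}^2\le\ell^5\tau b/d$.

\noindent(c) For all vectors $g_a\in\R^d$,
$$\av\langle g_a,(Kg)_a\rangle\ge2\big\|\av g_a\big\|^2-C\ell^2\tau\,\av\|g_a\|^2.$$
\end{lem}
\begin{proof}
In the definition of $\Psi_j$, the $j$th affine function minus the preceding one is $r/D_j-1$. Hence $\psi_j=0$ on $[0,D_j]$ for $j\ge1$, which proves (a).

We have $\psi_j\ge0$ and $\sum_j\psi_j\le\ell$, and the rows of $P_j$ sum to at most $1$. This gives the first bound in (b). The term $j=m$ vanishes within a block. For $j<m$, the function $\psi_j$ vanishes beyond $\ell D_j$, and a row of $P_j$ has squared norm at most $\tau/c(D_j)=\tau b/(dD_j)$. Each $j$ thus contributes a row of squared norm at most $\ell^3\tau b/d$. The triangle inequality completes (b).

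For (c), the Cauchy--Schwarz inequality and the definition of $n_j$ give $I\succeq P_0\succeq\dots\succeq P_m$. A convex, nonincreasing, piecewise linear function of bounded support on $[0,\infty)$ is a nonnegative combination of triangles $(1-r/h)_+$. Each triangle is an autocorrelation, so such a function of $|s-s'|$ is a positive semidefinite matrix (P\'olya's criterion). This applies to every $\Psi_j$ and to $(\Psi_m-4)_+$, which equals $\Psi_m-4$ on $[0,B]$. Identifying functions with these matrices, we get
$$\sum_j\psi_j\otimes P_j=\sum_{j<m}\Psi_j\otimes(P_j-P_{j+1})+\Psi_m\otimes P_m\succeq\frac4n\mathbf 1\mathbf 1^\top.$$
The left side differs from $K+K^\top$ by the part of $\Psi_0\otimes P_0$ with $|s-s'|\le D_0$. That part has norm at most $(2D_0+1)\ell\le C\ell^2\tau$.
\end{proof}

\subsection{Algorithm and Regret Bound}
Set
$$\eta=\frac{1}{\ell^5\sqrt{\tau T}},\qquad\epsilon=\ell^{-5},\qquad J=\lceil\log_2T\rceil,\qquad p=\frac1{2J+2}.$$
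An \emph{instance} is a state $(\mu,S)\in\R^d\times\R^{d\times d}$ shared by the cluster, initially $(0,I)$ and constant during a block. For $a=(i,s)$ it computes
\begin{equation}\label{e:w}
w_a=-\eta(K\widetilde g)_a
\end{equation}
and proposes the decision $\Pi_\X(\mu+Sw_a)$. Here $\widetilde g_a,\widetilde M_a$ are the estimators \eqref{e:orf} at $w_a$ for the functions $f_{2s-1}^i(\mu+S\,\cdot)$ and $f_{2s}^i(\mu+S\,\cdot)$. After the block, the instance sets
\begin{equation}\label{e:update}
\Xi=\eta\epsilon\,\av\widetilde M_a,\quad S^+=S(I+\Xi)^{-1},\quad
\mu^+=\mu-\eta S^+\av(\widetilde g_a-\epsilon\widetilde M_aw_a).
\end{equation}
The update is \emph{rejected}, and the old state kept, if $\|\Xi\|>1/2$ or $\|S^+\|>2$. Thus $\|S\|\le2$ always, and Section 2.2 applies.

\begin{algorithm}[ht]
\caption{Multiscale ORF algorithm for one cluster}
Run two separate copies of the following, on alternate blocks.

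\textbf{Initialization:} Each agent has a probability vector $\pi$ on the \emph{tracks} $0,\dots,J$.

\textbf{For} the blocks $k=0,1,\dots$ of this copy
\begin{enumerate}
\item On every track $h$ with $2^h\mid k$, start a new instance.
\item In each period, each agent computes the proposals $x^0,\dots,x^J$ and plays $\sum_h\pi_hx^h$. It then performs one of the following $2J+2$ tasks, chosen independently and uniformly.

\emph{Estimate $h$:} query $\mu+S(w_a+\delta u')$ and then $\mu+S(w_a+\delta u)$ for track $h$. This is the event $\chi=1$ for that track.

\emph{Test $h$:} query $x^h$ and $0$ in random order. Let $\widetilde c$ be the $h$th basis vector times $p^{-1}$ times the value at $x^h$ minus the value at $0$. Replace $\pi$ by the projection of $\pi-\widetilde c/\sqrt T$ onto the simplex.
\item Relay the estimates and update each instance by \eqref{e:update}.
\end{enumerate}
\textbf{end for}
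\end{algorithm}

Lemma \ref{l:kernel}(a) shows that \eqref{e:w} uses only available data. The data for \eqref{e:update} reach the whole cluster while the other copy is running, since distances in a cluster are at most $B$. Given a projection oracle for $\X$, the computation takes polynomial time.

\begin{theorem}\label{t:upper}
Under Assumptions 1 and 2, on every graph, the algorithm above satisfies
$$R^T\le C\ell^{15}(L_0r_u+d\theta)\sum_{i=1}^N\sqrt{\tau_iT}.$$
\end{theorem}
\begin{proof}
Fix $x^*\in\X$, a cluster and one of the two copies. There are at most $2T/B$ blocks, and $\eta B\le C\ell^{-4}$.

\emph{Step 1: one block of one instance.} Condition on the past at the start of the block. Put $\phi_a=F_s^i(\mu+S\,\cdot)$ and $v=S^{-1}(x^*-\mu)$, and suppose that $\|v\|\le\ell^4$. Let $g_a,M_a$ be the conditional means of $\widetilde g_a,\widetilde M_a$ given the earlier pairs, and write
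$$G=\av g_a,\qquad H=\av\tr M_a,\qquad\Gamma=\av\|M_a(v-w_a)\|.$$
Split $w=y+z$, where $y=-\eta Kg$ and $z=-\eta K(\widetilde g-g)$. Lemmas \ref{l:orf} and \ref{l:kernel}(b) give $\E z_a=0$ and
\begin{equation}\label{e:yz}
\|y_a\|\le4\eta\ell B\le1,\qquad\E\|z_a\|^2\le C\eta^2\ell^6\tau b\le T^{-1/2}.
\end{equation}

Multiply each $\widetilde g_{a'}$ by the indicator of $|\Delta_{a'}|\le\delta\sqrt\ell$ and recenter it. This changes $z_a$ by a vector of negligible expected norm. The truncated estimator is the standard Gaussian vector $(u-u')/\sqrt2$ times a scalar of modulus at most $\ell^{3/2}$. Since $b\le T/d$,
$$8\eta\ell^{3/2}\sqrt{\ell^5\tau b/d}\le\frac{8}{\ell d}\le\delta.$$
By Lemma \ref{l:order}, $z_a$ satisfies the hypothesis of Lemma \ref{l:copy} with negligible $\varepsilon_0$. Sum the conclusion of Lemma \ref{l:copy} over $a$ and apply Lemma \ref{l:kernel}(c) to $g-\E g$. This gives $\E\av\langle g_a,z_a\rangle\le\delta\E H+C\eta\ell^2\tau B$. Applying Lemma \ref{l:kernel}(c) also to $g$, we obtain
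\begin{equation}\label{e:gain}
\E\av\langle g_a,w_a\rangle\le-2\eta\E\|G\|^2+\delta\E H+C\eta\ell^2\tau B.
\end{equation}

Next define
$$v^+=v+\eta\,\av\big(\widetilde g_a+\epsilon\widetilde M_a(v-w_a)\big).$$
If the update is accepted, then $v^+=(S^+)^{-1}(x^*-\mu^+)$. We can write $v^+-v=\eta\big(G+\epsilon\av M_a(v-w_a)+\zeta\big)$, where $\zeta$ is a sum of martingale differences. Since $\epsilon^2\E\|v-w_a\|^2\le1$ and $d/n\le\tau$, Lemma \ref{l:orf} gives $\E\|\zeta\|^2\le C\ell\tau B$. Therefore
\begin{equation}\label{e:pot}
\frac{\E\|v^+\|^2-\|v\|^2}{2\eta}\le\E\Big[\langle G,v\rangle+\frac\Gamma\ell+\frac{3\eta}2\|G\|^2+\frac{3\eta\epsilon^2}2\Gamma^2\Big]+C\eta\ell\tau B.
\end{equation}
The number $\gamma_a=\|M_a(v-w_a)\|$ is at most $4(\ell^4+1)+4\|z_a\|$, so $\gamma_a^2\le8(\ell^4+1)\gamma_a+16\|z_a\|^2$. With $\Gamma^2\le B\av\gamma_a^2$, this yields
$$\tfrac32\eta\epsilon^2\Gamma^2\le\Gamma/\ell+\av\|z_a\|^2.$$
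Now sum Lemma \ref{l:cone} over $a$ and add \eqref{e:gain} and \eqref{e:pot}. The terms $\langle G,v\rangle$ cancel, and the total coefficients of $\|G\|^2$ and $\Gamma$ are negative. Using \eqref{e:yz} and absorbing negligible terms,
\begin{equation}\label{e:block}
\E\av\big(\phi_a(w_a)-\phi_a(v)\big)\le\frac{\|v\|^2-\E\|v^+\|^2}{2\eta}+3\delta\E H+CB\sqrt{\tau/T}.
\end{equation}

\emph{Step 2: total curvature of one instance.} Index its blocks by $k$, up to and including the first rejection if there is one. We claim that, conditionally on the past when it starts, a rejection has negligible probability and
\begin{equation}\label{e:curv}
\delta\,\E\sum_kH_k\le C\ell^6/\eta.
\end{equation}
Write $\Xi_k=\bar\Xi_k+Z_k$ with $\bar\Xi_k=\eta\epsilon\av M_a$, so that $0\preceq\bar\Xi_k\preceq I/8$. Truncate $\widetilde M_a$ at norm $d\ell^3$. By Lemma \ref{l:orf}, this changes it with negligible probability and changes its conditional mean negligibly. Apply Lemma \ref{l:freedman} with $\rho=C\eta\epsilon\ell^3\tau$ and variance at most $C\eta^2\epsilon^2\ell\tau B$ per block. Outside an event of negligible probability, for all $k$,
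$$\|Z_k\|\le\eta\sqrt{\tau B},\qquad\Big\|\sum_{j\le k}Z_j\Big\|\le\ell^{-5},\qquad\Big\|\sum_{j\le k}S_jZ_jS_j^\top\Big\|\le\ell^{-5}.$$
In particular, $\sum_k\|Z_k\|^2\le2\ell^{-10}$ and $\|\Xi_k\|\le1/2$.

For $|x|\le1/2$ we have $(1+x)^{-2}\le1-2x+8x^2$. Together with $\Xi_k^2\preceq2\bar\Xi_k^2+2Z_k^2$, this gives
$$S_k^+(S_k^+)^\top\preceq S_kS_k^\top-2S_kZ_kS_k^\top+64\|Z_k\|^2I.$$
Summing shows that $S_k^+(S_k^+)^\top\preceq2I$, so no rejection occurs. Let $R_k=S_k^{-1}$, and let $R$ be the final value of the recursion $R_{k+1}=(I+\Xi_k)R_k$. From $\log(1+x)\ge x-x^2$, we get on the same event
\begin{equation}\label{e:logdet}
\log\det R\ge\tfrac34\sum_k\tr\bar\Xi_k-d.
\end{equation}

It remains to bound $R$. By the chain rule, $M_aS_k^{-1}$ is the mean of $u$ times a transposed gradient of $F_s^i$, so its norm is at most $2$. Hence $\|\bar\Xi_kR_k\|\le B$. The matrices $Z_kR_k$ are martingale differences with
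$$\E\|Z_kR_k\|_F^2\le C\eta^2\epsilon^2\ell\tau B\,\E\|R_k\|_F^2\le\frac B{8T}\E\|R_k\|_F^2.$$
For the stopped recursion, the numbers $\varrho_k=(\E\|R_k\|_F^2)^{1/2}$ therefore satisfy $\varrho_k\le\sqrt d(1+2T)+\frac12\max_{j<k}\varrho_j$. It follows that $\varrho_k\le6\sqrt d\,T$. By Markov's inequality and \eqref{e:logdet}, $\sum_k\tr\bar\Xi_k\le Cd\ell$ outside an event of negligible probability. This sum is always at most $dT$. Since $\tr\bar\Xi_k=\eta\epsilon H_k$, we obtain \eqref{e:curv}.

\emph{Step 3: combining the instances.} For the analysis only, divide the blocks of the copy into consecutive \emph{pieces}. A piece that starts at block $k$ follows the new instance on the largest track $h\le J$ with $2^h\mid k$. It ends with the first block in which $\|v^+\|>\ell^4$, the update is rejected, or the instance reaches the end of its life. In the first two cases we say that it \emph{escapes}.

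On any piece, the online gradient descent inequality \cite{Zinkevich} gives, pathwise and for each agent,
$$\sum_s\langle\widetilde c_s,\pi_s-e_h\rangle\le\sqrt T+\frac1{2\sqrt T}\sum_s\|\widetilde c_s\|^2\le C\ell^2\sqrt T\le C/\eta.$$
Here $e_h$ is the $h$th basis vector, and $\widetilde c_s=0$ in periods without a test. The conditional mean of $\widetilde c_s$ has coordinates $F_s^i(x^{h'})-F_s^i(0)$. Whether a block belongs to a given piece is determined before the block starts. By convexity, each agent's expected loss on the piece thus exceeds that of the proposals of track $h$ by at most $C/\eta$. The loss of a proposal is at most $\phi_a(w_a)$.

A piece starts with $\|v\|=\|x^*\|\le1$. Summing \eqref{e:block} up to its end and using Step 2, its conditional expected regret against $x^*$, divided by $n$, is at most
$$\frac{C\ell^6}\eta-\frac{\ell^8}{2\eta}\Pr(\text{escape}\mid\text{past}).$$
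A piece that does not escape is either the last one or is followed by a piece on a higher track. With $Q$ escapes, there are therefore at most $(J+2)(Q+1)\le\ell(Q+1)$ pieces. The expected regret of the copy is at most
$$\frac n\eta\Big(C\ell^7(1+\E Q)-\frac{\ell^8}2\E Q\Big)\le C\ell^{12}n\sqrt{\tau T}.$$
Sum over the two copies, over the clusters by Lemma \ref{l:charge}, and over the at most $\ell$ groups. Undoing the scaling completes the proof.
\end{proof}

\section{Lower Bound for Distributed Convex Online Optimization}
We use blocks of rounds in which the objectives share a random slope. An agent can learn part of this slope during the block, and would profit from doing so if the objectives were linear. A convex penalty removes that profit while costing the comparator little.

\begin{theorem}\label{t:lower}
Let Assumption 1 hold. For every graph and every randomized algorithm, there are objectives satisfying Assumption 2 with $\theta=0$ such that
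$$R^T\ge\frac{L_0r_l}{C\ell^7}\sum_{i=1}^N\sqrt{\tau_iT}.$$
\end{theorem}
\begin{proof}
\emph{Step 1: reductions.} It suffices to give a distribution of $\ell$-Lipschitz objectives that forces expected regret $(C\ell^6)^{-1}\sum_i\sqrt{\tau_iT}$ on $\mathbb B^d$. Indeed, we can then use
$$\frac{L_0r_l}{2\ell}f(x/r_l)+\frac{L_0}2\dist(x,r_l\mathbb B^d),$$
for which projecting a decision onto $r_l\mathbb B^d$ never increases its loss.

We may also assume that both values of a period are released only at its end, as in two-point feedback. To see this, add to each agent's objective in period $s$ an independent constant, uniform on $[0,A_s]$. The regret of any sequence of decisions is unchanged. Given the original objective $f$ and the first query $q$, the first observation is within total variation $\min\{1,|f(q)|/A_s\}$ of that uniform law. An agent can thus simulate it, and form the second observation by adding the true residual at the end of the period. For a given algorithm, choosing $A_1,A_2,\dots$ successively large makes the simulation error arbitrarily small.

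In this model, give all agents the objective $\pm x_1$, with a common fair sign drawn afresh in each period. The agents have expected loss zero, so Khintchine's inequality gives expected regret at least $N\sqrt T$. We may therefore assume that agents with $\tau_i\ge2$ carry half of $\sum_i\sqrt{\tau_i}$.

For such an agent, minimality in \eqref{e:tau} gives $r_i\in[\tau_i,T]$ with $(\tau_i-1)V_i(r_i)<\min\{d,d^2r_i/T\}$. Round $\tau_i$ and $r_i$ down to powers of two. By the pigeonhole principle, there are powers of two $2\le\tau\le r\le T$ and a set $U$ of agents such that
\begin{equation}\label{e:U}
|U|\sqrt\tau\ge\frac1{C\ell^2}\sum_i\sqrt{\tau_i},\qquad\tau V_i(r)\le4d\min\{1,d/Q\}\quad(i\in U),
\end{equation}
where now $Q=\lfloor T/r\rfloor$.

\emph{Step 2: the objectives.} Form $Q$ blocks of $r$ rounds. The objective is zero in the remaining rounds and for agents outside $U$. Let $a_1,\dots,a_Q$, and $e_s^i$ for all agents $i$ and periods $s$, be independent with law $\mathcal N(0,I/d)$. Put
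$$\nu=\ell^{-3}\sqrt{\tau/r},\qquad\lambda=\frac\nu{4\ell}\min\{1,\sqrt{d/Q}\},\qquad\mu_k=-\frac1{\ell\sqrt Q}\sum_{j<k}a_j,$$
and let $x^*=\mu_{Q+1}$. In period $s$ of block $k$, agent $i\in U$ has the objective
\begin{equation}\label{e:hard}
f(x)=\langle\nu a_k+e_s^i,\,x-\mu_k\rangle+\lambda W_k(x),
\end{equation}
where
$$W_k(x)=\max\big\{\langle u,x-\mu_k\rangle:\ \|u\|\le1,\ \langle u,x^*-\mu_{k+1}\rangle\le d^{-1/2}\big\}.$$
The function $W_k$ is convex and $1$-Lipschitz, and $W_k(x^*)\le d^{-1/2}+\|a_k\|/(\ell\sqrt Q)$. Hence
\begin{equation}\label{e:comp}
\E f(x^*)\le-\frac\nu{\ell\sqrt Q}+\frac\lambda{\sqrt d}+\frac\lambda{\ell\sqrt Q}\le-\frac\nu{2\ell\sqrt Q}.
\end{equation}

\emph{Step 3: the agents see only a norm.} Consider the ideal game in which $W_k(x)$ is replaced by $\|x-\mu_k\|$. In that game, $\mu_k$ and any query or decision $x$ of block $k$ are jointly independent of $a_{k+1},\dots,a_Q$. For $x\ne\mu_k$, put $u=(x-\mu_k)/\|x-\mu_k\|$. Given $u$, the variable $\langle u,x^*-\mu_{k+1}\rangle$ is centered Gaussian with variance at most $1/(\ell^2d)$. So $W_k(x)=\|x-\mu_k\|$ except with probability $e^{-\ell^2/2}$, and this equality is automatic at $x=\mu_k$. By a union bound and induction over rounds, the real and ideal games have the same observations, decisions and losses outside an event of negligible probability.

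\emph{Step 4: the agents gain nothing in the ideal game.} Fix $i\in U$ and a round $t$ of block $k$. Condition on the randomness of the algorithm and on all variables of earlier blocks. Consider the agent--period pairs of block $k$ whose values are available to $i$ in round $t$. There are at most $rV_i(r)/2$ of them. By the triangle inequality, the queries of each such pair are determined by the values of earlier such pairs.

Process these pairs in time order. For a pair $(j,s)$ with $j\in U$ and queries $q,q'$, reveal the components of $\nu a_k+e_s^j$ in an orthonormal basis of the span of $q-\mu_k$ and $q'-\mu_k$. These determine its observed values. We obtain at most $rV_i(r)$ measurements, each equal to $\nu\langle a_k,u\rangle$ plus fresh $\mathcal N(0,1/d)$ noise for a predictable unit vector $u$. Together they determine $x_t^i$.

The posterior of $a_k$ remains Gaussian, with covariance $\Sigma\preceq I/d$. A measurement changes its mean by
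$$\frac{\nu\Sigma u}{\sqrt{\nu^2u^\top\Sigma u+1/d}}\,Z,$$
where $Z$ is conditionally standard Gaussian. This vector has norm at most $\nu|Z|/\sqrt d$. Truncate symmetrically at $|Z|=\sqrt\ell$, and apply Lemma \ref{l:freedman} after representing a vector $x$ by the matrix $\left(\begin{smallmatrix}0&x\\x^\top&0\end{smallmatrix}\right)$. By \eqref{e:U}, the final posterior mean $\widehat a$ satisfies
$$\nu\|\widehat a\|\le C\ell^{3/2}\nu^2\sqrt{rV_i(r)/d}\le C\ell^{-3/2}\nu\min\{1,\sqrt{d/Q}\}\le\lambda$$
outside an event of negligible probability. The current $e_s^i$ is independent of $(x_t^i,\mu_k)$. The agent's expected loss is therefore
$$\E\big[\nu\langle\widehat a,x_t^i-\mu_k\rangle+\lambda\|x_t^i-\mu_k\|\big],$$
and the integrand is nonnegative outside that event.

\emph{Step 5: conclusion.} The losses at the decisions and at $x^*$ have polynomially bounded second moments, as does the last integrand. By the Cauchy--Schwarz inequality, events of negligible probability change their expectations negligibly. In particular, we may condition on the event that $\|x^*\|\le1$ and all objectives \eqref{e:hard} are $\ell$-Lipschitz, since its complement has negligible probability. By \eqref{e:comp} and Steps 3 and 4, the expected regret is at least
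$$|U|\,rQ\,\frac{\nu}{2\ell\sqrt Q}\ge\frac{|U|\sqrt{\tau T}}{3\ell^4}$$
minus a negligible term, where we used $rQ\ge T/2$. Now \eqref{e:U} gives the bound required in Step 1. Some realization of the objectives does at least as badly as the average.
\end{proof}

\begin{cor}
Let $\X=\mathbb B^d$, $L_0=1$ and $0\le\theta\le1/d$. On every graph, the minimax regret under Assumption 2 is $\widetilde\Theta\big(\sum_i\sqrt{\tau_iT}\big)$. Divided by $N$, it has the following orders, up to logarithmic factors.

\noindent(a) On a graph with no edges: $\min\{T,\sqrt{dT}\}$.

\noindent(b) On every connected graph, if $T\ge d^2$: $\sqrt{(1+d/N)T}$.

\noindent(c) On a ring with $N\ge d$: $\min\{T,\ d^{1/4}\sqrt T,\ d+\sqrt T\}$.

\noindent(d) On a torus with equal sides, fixed dimension $\kappa$ and $N\ge d$:
$$\sqrt{T\min\big\{T,\ d^{1/(\kappa+1)},\ 1+(d^2/T)^{1/\kappa}\big\}}.$$
\end{cor}
\begin{proof}
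The first claim combines Theorems \ref{t:upper} and \ref{t:lower}. In (a), $\tau_i=\min\{d,T\}$. In (b), $V_i(r)\ge\min\{r+1,N\}$ and the right side of \eqref{e:tau} is at most $\min\{d,r\}$. So $\tau_i\le\lceil d/N\rceil$, and $r=T$ shows equality. In (d), $V_i(r)$ has order $\min\{r^\kappa,N\}$. Up to constants, \eqref{e:tau} then holds exactly when $\tau\ge T$, $\tau^{\kappa+1}\ge d$ or $\tau^\kappa\ge d^2/T$. Part (c) is the case $\kappa=1$.
\end{proof}

\section{Conclusion}
For the regret of \cite{Wang}, a network replaces the dimension $d$ in each agent's rate $\sqrt{dT}$ by the effective dimension $\tau_i$. A residual feedback algorithm attains the resulting total $\sum_i\sqrt{\tau_iT}$, and no algorithm improves on it by more than logarithmic factors, which we have not optimized. The result concerns the sum over agents, oblivious objectives and uncharged queries. The upper bound holds for every $\theta$, while optimality is proved for the full class of Assumption 2 with $\theta\le L_0r_u/d$ and $r_u/r_l$ bounded. We do not claim optimality for larger $\theta$, or for the subclass whose variation is small in every round.

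\begin{thebibliography}{99}
\bibitem{FKM} A.~Flaxman, A.~Kalai, H.~B.~McMahan, Online convex optimization in the bandit setting: gradient descent without a gradient, SODA, 2005.
\bibitem{Duchi} J.~Duchi, M.~Jordan, M.~Wainwright, A.~Wibisono, Optimal rates for zero-order convex optimization: the power of two function evaluations, IEEE Trans. Inf. Theory 61 (2015).
\bibitem{Shamir} O.~Shamir, An optimal algorithm for bandit and zero-order convex optimization with two-point feedback, J. Mach. Learn. Res. 18 (2017).
\bibitem{ZhangA} Y.~Zhang, Y.~Zhou, K.~Ji, M.~Zavlanos, A new one-point residual-feedback oracle for black-box learning and control, arXiv:2006.10820.
\bibitem{ZhangB} Y.~Zhang, Y.~Zhou, K.~Ji, M.~Zavlanos, Boosting one-point derivative-free online optimization via residual feedback, arXiv:2010.07378.
\bibitem{Wang} Y.~Wang, L.~Mo, M.~Zuo, Y.~Zheng, One-point residual feedback algorithms for distributed online convex and non-convex optimization, arXiv preprint, March 2025.
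\bibitem{Patel} K.~K.~Patel, L.~Wang, A.~Saha, N.~Srebro, Federated online and bandit convex optimization, arXiv:2311.17586.
\bibitem{CGMM} N.~Cesa-Bianchi, C.~Gentile, Y.~Mansour, A.~Minora, Delay and cooperation in nonstochastic bandits, COLT, 2016.
\bibitem{BarOn} Y.~Bar-On, Y.~Mansour, Individual regret in cooperative nonstochastic multi-armed bandits, arXiv:1907.03346.
\bibitem{Wan} Y.~Wan et al., Optimal and efficient algorithms for decentralized online convex optimization, arXiv:2402.09173.
\bibitem{Qiu} H.~Qiu, M.~Zhang, N.~Cesa-Bianchi, Near-optimal regret for distributed adversarial bandits: a black-box approach, arXiv:2602.06404.
\bibitem{BLE} S.~Bubeck, R.~Eldan, Y.~T.~Lee, Kernel-based methods for bandit convex optimization, arXiv:1607.03084.
\bibitem{LG} T.~Lattimore, A.~Gy\"orgy, A second-order method for stochastic bandit convex optimisation, COLT, 2023.
\bibitem{Fokkema} H.~Fokkema, D.~van der Hoeven, T.~Lattimore, J.~Mayo, Online Newton method for bandit convex optimisation, arXiv:2406.06506.
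\bibitem{Bakhtiari} A.~Bakhtiari, K.~Jamieson, T.~Lattimore, L.~Ratliff, Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret, arXiv:2611.33531.
\bibitem{WO} M.~Weinberger, E.~Ordentlich, On delayed prediction of individual sequences, IEEE Trans. Inf. Theory 48 (2002).
\bibitem{Daniely} A.~Daniely, A.~Gonen, S.~Shalev-Shwartz, Strongly adaptive online learning, ICML, 2015.
\bibitem{BJLLS} S.~Bubeck, Q.~Jiang, Y.~T.~Lee, Y.~Li, A.~Sidford, Complexity of highly parallel non-smooth convex optimization, NeurIPS, 2019.
\bibitem{Tropp} J.~Tropp, Freedman's inequality for matrix martingales, Electron. Commun. Probab. 16 (2011).
\bibitem{Zinkevich} M.~Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, ICML, 2003.
\end{thebibliography}
\end{document}
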